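# A Compression View of Generalisation for Maximal Lotteries with Convex Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal lottery is a randomised decision that no alternative beats in a majority vote, and it is the target of Nash learning from human feedback. Existing sample complexity bounds need finitely many alternatives or a restricted family of preferences. For arbitrary convex preferences on $\mathbb R^d$, the standard nonparametric model, uniform convergence fails and we know of no finite bound even for $d=2$. We determine the sample complexity up to logarithmic factors. From $2n$ sampled voters, our learner returns a lottery whose strongest challenger has an expected win rate within $O(\sqrt{d\log^3 n/n})$ of the best achievable, and no learner improves on the order $\sqrt{d/n}$. The guarantee covers majority votes and Bradley–Terry comparisons, and utilities need not be bounded or continuous. The learner calibrates a scale for each new voter by inserting that voter into subsampled elections, and then compresses decisions along these scales with Helly's theorem. The analysis rests on a general lemma: the distribution of any subsampled statistic is finely partitioned by thresholds that each depend on only logarithmically many observations.

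## 1 Introduction

When many people rank a common set of decisions, majorities can cycle, and in two or more dimensions an unbeaten decision typically does not exist (Plott, 1967). Maximal lotteries remove the cycles by randomising (Kreweras, 1965; Fishburn, 1984). In machine learning they appear as von Neumann winners (Dudík et al., 2015) and as the solution concept of Nash learning from human feedback (Munos et al., 2024; Maura-Rivero et al., 2025). Only a sample of the population is ever consulted, so one must ask how large that sample has to be.

The available answers rely on uniform convergence. For a finite set $\mathcal X$ of alternatives, $O(\varepsilon^{-2}\log|\mathcal X|)$ voters estimate all pairwise margins. For Euclidean preferences, the voters who prefer one alternative to another form a half-space of ideal points, and sample majorities again converge uniformly (Caplin & Nalebuff, 1988; Tovey, 2010). Neither argument covers general convex preferences. These describe, for example, citizens dividing a budget, risk-averse users rating a mixture of policies, or clients ranking a shared model by their own convex losses.

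This case raises two difficulties. An alternative can be a favourite of every sampled voter and be disliked by almost everyone else, already in the plane. Such overfitting can be cured by sample compression when utilities take few values, but preferences come with no scale along which to round them. Rounding along a fixed grid may erase exactly the differences that decide the election.

Our approach is to learn the scale. We insert a new voter into many small elections drawn from a calibration sample and record how satisfied that voter is with the outcomes. Each outcome may overfit. We prove nevertheless that one lottery, which does not depend on the new voter, nearly delivers the recorded levels of satisfaction, and that these levels resist every challenger almost optimally. Their quantiles therefore form a scale on which rounding is harmless.

We make three contributions. The first is a learner with excess risk $O(\sqrt{d\log^3 n/n})$ for every population of convex preferences. The second is the lemma on subsampled statistics behind its analysis, which involves no convexity. The third is a lower bound of order $\sqrt{d/n}$, so that the sample complexity is $\widetilde\Theta(d/\varepsilon^2)$.

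## 2 Preliminaries

### 2.1 Convex preferences and maximal lotteries

Let $\mathcal X\subseteq\mathbb R^d$ be a non-empty closed convex set of alternatives. A *lottery* is a finitely supported distribution on $\mathcal X$.

**Assumption 2.1 (Convex preferences).** *A voter is a function $u:\mathcal X\to\mathbb R$ whose upper level sets $\{u\ge t\}$ are closed and convex.*

The population $P$ is a finitely supported distribution on the set of all such functions, and the learner observes i.i.d. voters from $P$. Finite support describes an electorate of any size and avoids questions of measurability. **The learner does not know the support, and no bound depends on it.**

A *payoff* is a function $\psi:\mathbb R^2\to[0,1]$ that is non-decreasing in its first argument and non-increasing in its second. We read $\psi(u(y),u(x))$ as the probability that $u$ votes for a challenger $y$ against $x$. The main examples are the *majority* payoff $\mathbf 1[a>b]+\frac12\mathbf 1[a=b]$, the *strict* payoff $\mathbf 1[a>b]$, and the *Bradley–Terry* payoff $1/(1+e^{b-a})$. The risk of a lottery is the win rate of its strongest challenger:
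$$
\mathcal R(\rho):=\sup_{y\in\mathcal X}\ \mathbb E_{u\sim P}\,\mathbb E_{x\sim\rho}\,\psi(u(y),u(x)),\qquad \mathcal R^\star:=\inf_\rho\mathcal R(\rho).
$$
For the majority and Bradley–Terry payoffs, drawing $y$ from $\rho$ shows that $\mathcal R(\rho)\ge1/2$, and a lottery is *maximal* when equality holds. Such a lottery need not exist on an infinite set, so we compete with $\mathcal R^\star$. When $\mathcal X$ is compact, $\mathcal R^\star\le1/2$ for the strict and Bradley–Terry payoffs (Lemma A.5).

We extend the risk to levels of satisfaction that may not come from any lottery. Set $\psi(a,-\infty):=1$ and $\psi(a,\nu):=\int\psi(a,t)\,\nu(dt)$. A *level family* $\boldsymbol\nu=(\nu_u)_u$ assigns to each voter a finitely supported distribution on $[-\infty,\infty)$. Its population risk, and its empirical risk on a sample $V=(v_1,\dots,v_k)$, are
$$
\mathcal R(\boldsymbol\nu):=\sup_y\mathbb E_{u}\,\psi(u(y),\nu_u),\qquad 
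\widehat{\mathcal R}_V(\boldsymbol\nu):=\sup_y\frac1k\sum_{i=1}^k\psi(v_i(y),\nu_{v_i}).
$$
We identify a lottery $\rho$ with the family $(u_\#\rho)_u$, where $u_\#\rho$ is the law of $u(x)$ for $x\sim\rho$.

### 2.2 Grids and compression

A *grid* is a finite set $G\subset\mathbb R$. We write $\lfloor t\rfloor_G$ for the largest element of $G\cup\{-\infty\}$ not exceeding $t$, and $\lfloor\nu\rfloor_G$ for the image of a measure under this rounding. Let $\operatorname{mesh}_G(\nu)$ be the largest mass that $\nu$ gives to an interval of $\mathbb R$ avoiding $G$. For a finitely supported measure $\mu$ on $\mathbb R$ of total mass $M$, the quantile grid
$$
Q_\eta(\mu):=\big\{\min\{t:\mu(-\infty,t]\ge i\eta\}\ :\ i=1,\dots,\lfloor M/\eta\rfloor\big\}
$$
has at most $M/\eta$ points, and $\mu$ has mesh at most $\eta$ on it. The *shortfall* of $\nu'$ relative to $\nu$ is
$$
D(\nu,\nu'):=\sup_{t\in\mathbb R}\big\{\nu[t,\infty)-\nu'[t,\infty)\big\}.
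$$
It is non-negative and jointly convex.

For a finite family $\mathcal F$ of closed convex subsets of $\mathcal X$ with a common point, let $\operatorname{mn}(\mathcal F)$ be the point of least Euclidean norm in $\mathcal X\cap\bigcap\mathcal F$. This point is determined by at most $d$ members of $\mathcal F$ (Lemma A.1). That is our source of compression in the sense of Littlestone & Warmuth (1986).

Throughout, $C$ denotes an absolute constant that may change between lines, $n\ge32$, $[n]:=\{1,\dots,n\}$, and
$$
\varepsilon_n:=\sqrt{d\log^3n/n}.
$$

## 3 Compression bounds for maximal lotteries

We first show how to learn once every voter has a grid, and then construct grids that lose almost nothing. All proofs are in Appendix A.

### 3.1 From a fixed scale to generalisation

Suppose that each voter $u$ carries a grid $G_u$ of at most $n$ points. For a lottery $\rho$, let $\lfloor\rho\rfloor$ be the level family $(\lfloor u_\#\rho\rfloor_{G_u})_u$. Rounding down only helps the challenger, so $\mathcal R(\rho)\le\mathcal R(\lfloor\rho\rfloor)$.

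Given a sample $S'$ of $n$ voters, let $\mathcal C$ be the finite set of points $\operatorname{mn}(\mathcal F)$, where $\mathcal F$ consists of at most $d$ sets $\{u\ge t\}$ with $u\in S'$ and $t\in G_u$. Define
$$
\widehat\rho\in\operatorname*{arg\,min}_{\rho\text{ supported on }\mathcal C}\ \widehat{\mathcal R}_{S'}(\lfloor\rho\rfloor).\tag{1}
$$
The minimum is attained because the objective is Lipschitz on a simplex.

**Theorem 3.1 (Learning on a fixed scale).** *If the grids are fixed independently of $S'$, then*
$$
\mathbb E\,\mathcal R(\widehat\rho)\le\inf_\rho\mathcal R(\lfloor\rho\rfloor)+C\sqrt{d\log n/n}.
$$

It remains to find grids for which the infimum is close to $\mathcal R^\star$.

### 3.2 Calibration of the scale

Fix a *base rule* $A$ that maps each tuple $B$ of $k$ voters to a lottery, is symmetric in the voters, and satisfies
$$
\widehat{\mathcal R}_B(A(B))\le\inf_\rho\widehat{\mathcal R}_B(\rho)+1/k.\tag{2}
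$$
Let $S=(u_1,\dots,u_n)$ be a calibration sample, and write $S_T$ for its subtuple indexed by $T$. Put $m_0:=\lfloor n/4\rfloor$ and $\mathcal M:=\{m_0,\dots,2m_0-1\}$. The *calibrated levels* and the grid of an arbitrary voter $u$ are
$$
\nu_{u,m}:=\binom nm^{-1}\sum_{T\subseteq[n],\,|T|=m}u_\#A(S_T,u),\qquad 
\nu_u:=\frac1{m_0}\sum_{m\in\mathcal M}\nu_{u,m},\qquad G_u:=Q_{1/n}(\nu_u).\tag{3}
$$
Thus $\nu_u$ describes how $u$ fares in an election in which $u$ takes part.

The grid $G_u$ depends on all of $S$, which rules out a direct compression argument on $S$. The next result supplies substitute grids whose points each depend on few voters. They require knowledge of $P$ and are used only in the analysis.

**Theorem 3.2 (Low-order grids for subsampled statistics).** *Let $W=(W_1,\dots,W_n)$ be i.i.d. with finite support, let $j:=\lceil\log_2n\rceil$, and let $j\le m\le n/2$. Consider any symmetric map from $m$-tuples to finitely supported laws on $\mathbb R$. Draw a uniform $m$-subset $T\subseteq[n]$, and draw $Y$ from the law assigned to $W_T$.*

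*There are deterministic grids $\Gamma(\mathbf a)$, indexed symmetrically by tuples $\mathbf a$ of length at most $j$ and each of size at most $\exp(C\log^3n)$, with the following property. Put $\Gamma_T:=\bigcup_{J\subseteq T,\,|J|\le j}\Gamma(W_J)$, and let $\nu$ and $\nu^\flat$ be the conditional laws of $Y$ and $\lfloor Y\rfloor_{\Gamma_T}$ given $W$. Then*
$$
\mathbb E\,\operatorname{mesh}_{\Gamma_{[n]}}(\nu)\le\frac2{\sqrt n},\qquad \mathbb E\,D(\nu,\nu^\flat)\le\frac3{\sqrt n}.
$$

No stability of the statistic is assumed. We apply the theorem to $\mathbf w\mapsto u_\#A(\mathbf w,u)$ for each voter $u$ and each $m\in\mathcal M$, and denote the resulting grids by $\Gamma^{u,m}$.

### 3.3 Realisability and risk of the calibrated levels

Each voter influences the elections that define its own levels. Different voters might therefore be promised levels that cannot be delivered together. Convexity prevents this.

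**Theorem 3.3 (Realisability).** *For every symmetric rule $A$, there is a lottery $\rho^\flat$, depending only on $A$, $S$ and $P$, such that*
$$
\mathbb E_S\,\mathbb E_{u\sim P}\,D(\nu_u,u_\#\rho^\flat)\le C\varepsilon_n.
$$

The calibrated levels also withstand challengers chosen after seeing $S$.

**Theorem 3.4 (Risk of the calibrated levels).** *If $A$ satisfies (2), then the family $\boldsymbol\nu$ in (3) obeys $\mathbb E_S\,\mathcal R(\boldsymbol\nu)\le\mathcal R^\star+C\varepsilon_n$.*

### 3.4 End-to-end guarantee

Theorems 3.3 and 3.4 show that $\rho^\flat$ is nearly optimal even after rounding, and Theorem 3.1 shows that the learner competes with it.

**Theorem 3.5 (Learning maximal lotteries).** *Under Assumption 2.1, for every payoff $\psi$ and every population $P$, the lottery defined by (3) and (1) from two independent samples of $n$ voters satisfies*
$$
\mathbb E\,\mathcal R(\widehat\rho)\le\mathcal R^\star+C\sqrt{\frac{d\log^3n}{n}}.
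$$

## 4 Learning algorithm

The procedure splits $2n$ voters into $S$ and $S'$. It computes the grid (3) of each voter in $S'$, lists the candidates $\mathcal C$, and solves (1). It has no tuning parameter. For the majority and strict payoffs, $A$ can be chosen to depend only on the voters' rankings. The whole procedure then uses only rankings, because quantiles commute with strictly increasing transformations.

A validation sample gives both a certificate and high confidence.

**Corollary 4.1 (Certificate and sample complexity).** *Let $\varepsilon,\delta\in(0,1/2]$. For a fixed lottery $\rho$ and an independent sample $V$ of $k\ge2$ voters, with probability at least $1-\delta$,*
$$
\big|\widehat{\mathcal R}_V(\rho)-\mathcal R(\rho)\big|\le C\sqrt{\big(d\log k+\log(1/\delta)\big)/k}.
$$
*Moreover, $C\,d\,\varepsilon^{-2}\log^3(d/\varepsilon)\log(1/\delta)$ voters suffice to output, with probability at least $1-\delta$, a lottery of risk at most $\mathcal R^\star+\varepsilon$.*

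## 5 Lower bounds

The rate in Theorem 3.5 is optimal up to the factor $\log^{3/2}n$, for both the majority and Bradley–Terry payoffs.

**Theorem 5.1 (Minimax lower bound).** *Let $\psi(a,b)=\varphi(a-b)$ with $\varphi(s)+\varphi(-s)=1$, let $\mathcal X=[-1,1]^d$, and let $n\ge d$. For every learner using $n$ voters, some population of linear utilities gives*
$$
\mathbb E\,\mathcal R(\widehat\rho)-\mathcal R^\star\ge\frac{\varphi(1)-1/2}{16}\sqrt{\frac dn}.
$$

The upper bound cannot be obtained by solving the empirical game arbitrarily.

**Proposition 5.2 (Failure of uniform convergence).** *Take the majority payoff on the unit disc. For all $N>n$ there is a population with $\mathcal R^\star=1/2$ such that every sample of $n$ voters has an exact empirical maximal lottery of risk at least $1-n/(2N)$.*

## 6 Conclusion

Convexity of individual preferences is enough to learn an optimal lottery from $\widetilde\Theta(d/\varepsilon^2)$ voters, the same order as for linear utilities. Empirical solutions may overfit, but the satisfaction they give their own voters, averaged over subsamples, can be delivered to the population. Natural next questions are the removal of the logarithms, efficient algorithms, and learning from few comparisons per voter. Appendix B states the limitations.

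## A Complete Proofs of Theoretical Results

Risks and shortfalls lie in $[0,1]$. When proving a bound of order $\varepsilon_n$ we may therefore assume $\varepsilon_n\le1$, and when proving one of order $\sqrt{d\log k/k}$ we may assume $d\le k$.

### A.1 Auxiliary lemmas

The first lemma is the classical bound on the number of support constraints of a convex program (see Calafiore & Campi, 2005).

**Lemma A.1 (Helly compression).** *Whenever $\operatorname{mn}(\mathcal F)$ is defined, it equals $\operatorname{mn}(\mathcal F')$ for some $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\le d$.*

*Proof.* Let $x=\operatorname{mn}(\mathcal F)$. If $\mathcal F$ is empty or $x=0$, take $\mathcal F'=\emptyset$. Otherwise, add to $\mathcal F$ the open ball of radius $\|x\|$ about the origin. The enlarged family has no common point, so by Helly's theorem some subfamily of at most $d+1$ sets has none. This subfamily must contain the ball. Its other members contain $x$ and have no common point of smaller norm. The point of least norm is unique, so they form a suitable $\mathcal F'$. ∎

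**Lemma A.2 (Shortfall).** *For all finitely supported laws $\nu,\nu'$, all $a\in\mathbb R$ and all grids $G$,*
$$
\psi(a,\nu')\le\psi(a,\nu)+D(\nu,\nu'),\qquad D(\nu,\lfloor\nu'\rfloor_G)\le\operatorname{mesh}_G(\nu)+D(\nu,\nu').
$$

*Proof.* The function $1-\psi(a,\cdot)$ is non-decreasing, is at most $1$, and vanishes at $-\infty$. On the union of the two supports it is thus a combination of indicators of half-lines $[t,\infty)$, with non-negative weights summing to at most $1$. This gives the first claim.

For the second, let $t^+$ be the least element of $G\cup\{+\infty\}$ with $t^+\ge t$. Then $\lfloor\nu'\rfloor_G[t,\infty)=\nu'[t^+,\infty)\ge\nu[t^+,\infty)-D(\nu,\nu')$, and the interval $[t,t^+)$ avoids $G$. ∎

**Lemma A.3 (Maximal inequalities).** *Let $\mathcal I$ be a finite index set.*

*(i) If $\mathbb Ee^{sZ_\iota}\le e^{sa+s^2v/2}$ for all $s>0$ and $\iota\in\mathcal I$, then $\mathbb E\max_\iota Z_\iota\le a+\sqrt{2v\log|\mathcal I|}$.*

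*(ii) Let $V$ consist of $k$ i.i.d. voters. For each $\iota$, let $f_\iota$ be a $[0,1]$-valued function on voters, determined by the coordinates of $V$ in a fixed set $F(\iota)$ of size at most $d$. Then, for either sign,*
$$
\mathbb E\max_\iota\ \pm\Big(\frac1k\sum_{i}f_\iota(v_i)-\mathbb E_uf_\iota(u)\Big)\le\frac dk+\sqrt{\frac{\log|\mathcal I|}{2k}}.
$$

*Proof.* For (i), bound the expected maximum by $s^{-1}\log\sum_\iota\mathbb Ee^{sZ_\iota}$ and optimise $s$. For (ii), condition on the coordinates in $F(\iota)$, which contribute at most $d/k$. Apply Hoeffding's lemma to the other coordinates, and use (i) with $v=1/(4k)$. ∎

We next reduce the challengers to a finite list. Fix a sample size $k\ge2$ and a finite set $\Lambda\subset\mathbb R$. For $u\in\operatorname{supp}P$, $t\in\Lambda$ and $l\in[k]$, let
$$
H(u,t,l):=\{y\in\mathcal X:\psi(u(y),t)\ge l/k\}.
$$
These finitely many sets are convex but need not be closed. Pick one point in each non-empty intersection of some of them, and let $H^\circ(u,t,l)$ be the convex hull of the picked points lying in $H(u,t,l)$. Then $H^\circ\subseteq H$ is closed and convex, and any sets $H$ with a common point still have one after shrinking. The sets $H^\circ$ depend only on $P$, $\psi$, $\Lambda$ and $k$.

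Given grids $G_u\subseteq\Lambda$ and a sample $V$ of $k$ voters, let $\mathcal L(V)$ be the set of points $\operatorname{mn}(\mathcal F)$, where $\mathcal F$ consists of at most $d$ sets $H^\circ(v_i,t,l)$ with $t\in G_{v_i}$.

**Lemma A.4 (Lists of challengers).** *If $|G_u|\le K$ for all $u$, where $K\ge1$, then every fixed level family $\boldsymbol\nu$ satisfies*
$$
\mathcal R(\boldsymbol\nu)\le\mathbb E\,\widehat{\mathcal R}_V(\boldsymbol\nu)\le\mathbb E\max_{y\in\mathcal L(V)}\mathbb E_u\psi(u(y),\nu_u)+\mathbb E_u\operatorname{mesh}_{G_u}(\nu_u)+C\sqrt{\frac{d\log(kK)}k}.
$$
*In particular, every fixed lottery satisfies*
$$
\mathcal R(\rho)\le\mathbb E\,\widehat{\mathcal R}_V(\rho)\le\mathcal R(\rho)+C\sqrt{d\log k/k}.\tag{4}
$$

*Proof.* The first inequality is Jensen's. For the second, fix $y$ and collect all sets $H(v_i,t,l)$ with $t\in G_{v_i}$ that contain $y$. By Lemma A.1, their shrunken versions have a common point $y'\in\mathcal L(V)$. Hence $\psi(v_i(y),t)\le\psi(v_i(y'),t)+1/k$ for all $i$ and all $t\in G_{v_i}\cup\{-\infty\}$. Write $\nu=\nu_{v_i}$ and $G=G_{v_i}$. Monotonicity and Lemma A.2 give
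$$
\psi(v_i(y),\nu)\le\psi(v_i(y),\lfloor\nu\rfloor_G)\le\psi(v_i(y'),\lfloor\nu\rfloor_G)+\tfrac1k\le\psi(v_i(y'),\nu)+\operatorname{mesh}_G(\nu)+\tfrac1k.
$$
A point of $\mathcal L(V)$ is described by at most $d$ triples, each consisting of $i$, the rank of $t$ in $G_{v_i}$, and $l$. Here and below, a description that defines no point is assigned $\operatorname{mn}(\emptyset)$. There are at most $(k^2K+1)^d$ descriptions, and each uses at most $d$ coordinates of $V$. Averaging the display over $i$ and applying Lemma A.3(ii) proves the claim. For (4), take $G_u=Q_{1/k}(u_\#\rho)$. ∎

**Lemma A.5 (Value on compact sets).** *Suppose that $\mathcal X$ is compact, that $\psi(a,b)+\psi(b,a)\le1$, and that $\psi(a,\cdot)$ is lower semicontinuous. Then $\mathcal R^\star\le1/2$.*

*Proof.* For each $y$, the map $x\mapsto\mathbb E_u\psi(u(y),u(x))$ is lower semicontinuous. The Borel probability measures under which its mean is at most $1/2$ therefore form a weakly closed set.

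Finitely many of these sets always intersect. Indeed, restrict both players to the finitely many points $y$ involved. Every mixed challenger scores at most $1/2$ against a copy of itself, and the minimax theorem applies. By compactness, one measure lies in all the sets.

By the Glivenko–Cantelli theorem, applied to each of the finitely many voters, the empirical measures of independent draws from this measure have shortfalls tending to zero. The first inequality of Lemma A.2 extends to arbitrary laws by the layer-cake formula, and the claim follows. ∎

### A.2 Proof of Theorem 3.1

Rounded families have mesh zero on the grids $G_u$, so the mesh term in Lemma A.4 vanishes below.

**Step 1: the candidates suffice on the sample.** For $x\in\mathcal X$, take all sets $\{u\ge t\}$ with $u\in S'$ and $t\in G_u$ that contain $x$. By Lemma A.1 they have a common point $x'\in\mathcal C$. Then $\lfloor u(x')\rfloor_{G_u}\ge\lfloor u(x)\rfloor_{G_u}$ for every $u\in S'$. Consequently $\widehat{\mathcal R}_{S'}(\lfloor\widehat\rho\rfloor)\le\widehat{\mathcal R}_{S'}(\lfloor\rho\rfloor)$ for every lottery $\rho$ on $\mathcal X$. By Lemma A.4,
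$$
\mathbb E\,\widehat{\mathcal R}_{S'}(\lfloor\widehat\rho\rfloor)\le\inf_\rho\mathcal R(\lfloor\rho\rfloor)+C\sqrt{d\log n/n}.
$$

**Step 2: generalisation.** Let $V$ be an independent sample of $n$ voters, and put $f_{x,y}(u):=\psi(u(y),\lfloor u(x)\rfloor_{G_u})$. Apply Lemma A.4 to $\lfloor\widehat\rho\rfloor$ conditionally on $S'$. Since the payoff is linear in the lottery,
$$
\mathcal R(\lfloor\widehat\rho\rfloor)\le\widehat{\mathcal R}_{S'}(\lfloor\widehat\rho\rfloor)+\mathbb E_V\max_{x\in\mathcal C,\ y\in\mathcal L(V)}\Big(\mathbb E_uf_{x,y}(u)-\frac1n\sum_{u\in S'}f_{x,y}(u)\Big)+C\sqrt{\frac{d\log n}n}.
$$
The list $\mathcal L(V)$ does not depend on $S'$. Given $V$, the pairs $(x,y)$ have at most $(n^2+1)^d(n^3+1)^d$ descriptions, each using at most $d$ coordinates of $S'$. By Lemma A.3(ii), the middle term has expectation at most $C\sqrt{d\log n/n}$. Step 1 and the inequality $\mathcal R(\widehat\rho)\le\mathcal R(\lfloor\widehat\rho\rfloor)$ complete the proof. ∎

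### A.3 Proof of Theorem 3.2

**Step 1: construction.** Put $\eta:=n^{-j-1}$. For a tuple $\mathbf a$ of length $k\le j$, let $\mu_{\mathbf a}$ be the law of the statistic when $k$ of its inputs are $\mathbf a$ and the other $m-k$ are drawn independently. Write $\#_G$ for the counting measure of $G$, and let $W'_1,W'_2,\dots$ be independent copies of $W_1$. By downward induction on $k=j,\dots,0$, define
$$
\lambda_{\mathbf a}:=\mu_{\mathbf a}+\sum_{r=1}^{j-k}\mathbb E\,\#_{\Gamma(\mathbf a,W'_1,\dots,W'_r)},\qquad\Gamma(\mathbf a):=Q_\eta(\lambda_{\mathbf a}).
$$
Thus $\Gamma(\mathbf a)$ finely partitions both the law of the statistic and the expected positions of the grid points of longer tuples.

These objects are finitely supported and symmetric in $\mathbf a$. If $M_k$ is the largest mass of $\lambda_{\mathbf a}$ at length $k$, then $M_k\le1+\eta^{-1}\sum_{l>k}M_l$. By induction, $M_k\le(1+1/\eta)^{j-k}$. Hence $|\Gamma(\mathbf a)|\le(1+1/\eta)^{j+1}\le\exp(C\log^3n)$.

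Let $I$ be the connected component of $\mathbb R\setminus\Gamma_T$ that contains $Y$, with $I:=\emptyset$ if $Y\in\Gamma_T$. Let $(T',Y',I')$ be a conditionally independent copy of $(T,Y,I)$ given $W$. We claim that
$$
\mathbb P(Y'\in I)\le4/n.\tag{5}
$$
We use repeatedly that an $m$-set has at most $n^j$ subsets of size at most $j$, and that $n^j\eta=1/n$.

**Step 2: overlapping cells almost always coincide.** Condition on $T$, $T'$, $W_T$ and $Y$. This fixes $I$ and leaves the variables outside $T$ i.i.d. Let $J\subseteq T'$ with $|J|\le j$.

If $J\subseteq T$, then $\Gamma(W_J)$ avoids $I$. Otherwise, the conditional expectation of $|\Gamma(W_J)\cap I|$ is one of the terms of $\lambda_{W_{J\cap T}}(I)$. That mass is at most $\eta$, because $I$ is an interval avoiding $\Gamma(W_{J\cap T})$. Summing over $J$ gives $\mathbb P(\Gamma_{T'}\cap I\ne\emptyset)\le1/n$. By symmetry, $\mathbb P(\Gamma_T\cap I'\neq\emptyset)\le1/n$.

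Suppose that neither event occurs and that $Y'\in I$. Then $I$ is an interval containing $Y'$ and avoiding $\Gamma_{T'}$, so $I\subseteq I'$. In turn, $I'$ contains $Y$ and avoids $\Gamma_T$, so $I'\subseteq I$. Therefore
$$
\mathbb P(Y'\in I)\le2/n+\mathbb P(I=I'\ne\emptyset).
$$

**Step 3: cells rarely coincide.** The cell $I$ takes finitely many values. For each non-empty value $O$, let $h_O(W_T):=\mathbb P(I=O\mid W,T)$, which is a symmetric function of $W_T$. Write its Hoeffding (1948) decomposition as
$$
h_O(W_T)=\sum_{J\subseteq T}h_{O,|J|}(W_J).
$$
Terms with different index sets are orthogonal. Also $\mathbb P(J\subseteq T')\le(m/n)^{|J|}\le2^{-|J|}$. Taking $T=[m]$ without loss of generality,
$$
\mathbb P(I=I'=O)=\sum_{J\subseteq[m]}\mathbb P(J\subseteq T')\,\|h_{O,|J|}\|_2^2\le\sum_{J\subseteq[m],\,|J|\le j}\|h_{O,|J|}\|_2^2+2^{-j-1}\|h_O\|_2^2.
$$
For $|J|\le j$, the probability $\mathbb P(I=O\mid W_J)$ vanishes if $O$ meets $\Gamma(W_J)$. Otherwise it is at most $\mu_{W_J}(O)\le\eta$. It follows that
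$$
\|h_{O,|J|}\|_2^2\le\mathbb E\big[\mathbb P(I=O\mid W_J)^2\big]\le\eta\,\mathbb P(I=O).
$$
Moreover $\|h_O\|_2^2\le\mathbb P(I=O)$. Summing over $O$ gives $\mathbb P(I=I'\neq\emptyset)\le1/n+1/(2n)$, which proves (5).

**Step 4: conclusion.** Put $\kappa:=\mathbb P(Y'\in I\mid W)$. If $Y$ and $Y'$ lie in one interval avoiding $\Gamma_{[n]}$, then $Y'\in I$. Hence $\operatorname{mesh}_{\Gamma_{[n]}}(\nu)^2\le\kappa$.

Next, $\nu[t,\infty)-\nu^\flat[t,\infty)$ is the conditional probability of the event $\lfloor Y\rfloor_{\Gamma_T}<t\le Y$, on which $[t,Y]\subseteq I$. If both copies satisfy this event and $Y'\le Y$, then $Y'\in I$. By symmetry between the copies, $D(\nu,\nu^\flat)^2\le2\kappa$. Both claims now follow from (5) and Jensen's inequality. ∎

### A.4 Proof of Theorem 3.3

By joint convexity of $D$, it suffices to construct a lottery for each $\nu_{u,m}$ and then average over $m\in\mathcal M$. Fix $m$.

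**Step 1: a compressed version of the rule.** Add an independent voter $u_0$ to $S$, and condition on $u_0,\dots,u_n$. Draw a uniform $(m+1)$-subset $B\subseteq\{0,\dots,n\}$ and a point $x\sim A(u_B)$. For $i\in B$, let $\ell_i$ be $u_i(x)$ rounded down to the grid $\Gamma^{u_i,m}_{B\setminus\{i\}}$. Define
$$
x^\flat:=\operatorname{mn}\big(\{u_i\ge\ell_i\}:i\in B,\ \ell_i>-\infty\big).
$$
This point is a function of $u_B$ and $x$, and $u_i(x^\flat)\ge\ell_i$ for all $i\in B$. Over all choices of $B$, each $\ell_i$ takes at most $(n+1)^j\exp(C\log^3n)$ finite values. By Lemma A.1, $x^\flat$ therefore ranges over a set $\mathcal Z$ with $\log|\mathcal Z|\le Cd\log^3n$.

Let $\rho_i$ be the law of $x^\flat$ given $i\notin B$. It does not depend on $u_i$, and $\rho_0$ is the lottery we seek. Let $\nu_i$ and $\nu_i^\flat$ be the laws of $u_i(x)$ and $\ell_i$ given $i\in B$. Then $\nu_0=\nu_{u_0,m}$. Theorem 3.2, applied to the $n$ voters other than $u_i$, gives $\mathbb E\,D(\nu_i,\nu_i^\flat)\le3/\sqrt n$.

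**Step 2: participation has little effect on $x^\flat$.** Let $t_i$ attain the supremum in $D_i:=D(\nu_i,(u_i)_\#\rho_i)$, and put $g_i(z):=\mathbf 1[u_i(z)\ge t_i]$. These functions are fixed once the voters are. Since $u_i(x^\flat)\ge\ell_i$ when $i\in B$,
$$
D_i\le D(\nu_i,\nu_i^\flat)+\mathbb E[g_i(x^\flat)\mid i\in B]-\mathbb E[g_i(x^\flat)\mid i\notin B].
$$
Let $q:=(m+1)/(n+1)\in[1/4,1/2]$. The difference of conditional expectations equals $\mathbb E[(\mathbf 1[i\in B]-q)\,g_i(x^\flat)]/(q(1-q))$. Summing over $i$,
$$
\sum_{i=0}^nD_i\le\sum_{i=0}^nD(\nu_i,\nu_i^\flat)+\frac{16}3\,\mathbb E_B\max_{z\in\mathcal Z}\sum_{i=0}^n(\mathbf 1[i\in B]-q)\,g_i(z).
$$
For fixed $z$, the inner sum is a centred sum of $m+1$ values in $[0,1]$ sampled without replacement. Its moment generating function is at most the one for sampling with replacement (Hoeffding, 1963, Theorem 4), hence at most $e^{s^2(m+1)/8}$. By Lemma A.3(i), the expected maximum is at most $\sqrt{(m+1)\log|\mathcal Z|/2}$.

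**Step 3: exchangeability.** Take expectations over the voters. All the $D_i$ have the same law, so dividing by $n+1$ gives $\mathbb ED_0\le3/\sqrt n+C\varepsilon_n$. ∎

### A.5 Proof of Theorem 3.4

**Step 1: challengers that depend on few calibration voters.** Put $\Phi(y):=\mathbb E_u\psi(u(y),\nu_u)$, and let $V$ be an independent sample of $n$ voters. Conditionally on $S$, apply Lemma A.4 with the grids $\bigcup_{m\in\mathcal M}\Gamma^{u,m}_{[n]}$, which have size at most $\exp(C\log^3n)$. Take for $\Lambda$ the set of all levels that these grids can contain for any value of $S$. The sets $H^\circ$ then do not depend on $S$.

The mesh of a mixture is at most the average of the meshes, and it cannot increase when the grid is refined. Theorem 3.2 therefore yields
$$
\mathbb E\,\mathcal R(\boldsymbol\nu)\le\mathbb E\max_{y\in\mathcal L(V)}\Phi(y)+C\varepsilon_n.\tag{6}
$$
Now fix $V$. A set $H^\circ(v_i,t,l)$ is specified by $i$, $l$, $m$, a set $J\subseteq[n]$ with $|J|\le j$, and the rank of $t$ in $\Gamma^{v_i,m}(S_J)$. Thus $\mathcal L(V)\subseteq\{y_\iota:\iota\in\mathcal I\}$ with $\log|\mathcal I|\le Cd\log^3n$. Each $y_\iota$ is a function of $S_F$ for a fixed set $F=F(\iota)$ of size at most $dj$.

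**Step 2: concentration for one challenger.** We use the forward and reverse martingale argument of Aden-Ali et al. (2023). Write $r(B):=\widehat{\mathcal R}_B(A(B))$ for the in-sample risk of the base rule. Let $\bar r$ be the average of $r(S_T)$ over a uniform $m\in\mathcal M$ and a uniform $(m+1)$-subset $T\subseteq[n]$. We claim that for all $s>0$,
$$
\mathbb E\,e^{s(\Phi(y_\iota)-\bar r)}\le\exp\Big(\frac{2s\,dj}{m_0}+\frac{s^2}{2m_0}\Big).\tag{7}
$$
Write $y=y_\iota$ and $f(u,\rho):=\psi(u(y),u_\#\rho)$. The variable $\Phi(y)-\bar r$ is the average, over all orderings of $S$, of
$$
\frac1{m_0}\sum_{k=m_0+1}^{2m_0}\big(h_k-r(u_1,\dots,u_k)\big),\qquad h_k:=\mathbb E_u\,f\big(u,A(u_1,\dots,u_{k-1},u)\big).
$$
By Jensen's inequality it suffices to treat one fixed ordering, with $F$ relabelled accordingly. Condition on $S_F$, which fixes $y$. The indices $k\in F$ contribute at most $dj/m_0$ in total.

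For $k\notin F$, put $\rho_k:=A(u_1,\dots,u_k)$, and let $\bar f_k$ be the average of $f(u_i,\rho_k)$ over $i\in[k]\setminus F$. The $k$-th summand equals
$$
\big[h_k-f(u_k,\rho_k)\big]+\big[f(u_k,\rho_k)-\bar f_k\big]+\big[\bar f_k-r(u_1,\dots,u_k)\big].
$$
The first brackets are martingale differences as $k$ increases.

For the second brackets, let $\mathcal G_k$ be generated by $S_F$, the multiset $\{u_i:i\in[k]\setminus F\}$, and $u_{k+1},\dots,u_n$. Then $\mathcal G_k\subseteq\mathcal G_{k-1}$, and the $k$-th bracket is $\mathcal G_{k-1}$-measurable. Given $\mathcal G_k$, the lottery $\rho_k$ is fixed by symmetry of $A$, and $u_k$ is uniform on the multiset. These brackets are therefore martingale differences as $k$ decreases.

The third bracket is at most $dj/m_0$, because $r(u_1,\dots,u_k)\ge\frac1k\sum_{i\le k}f(u_i,\rho_k)\ge\bar f_k-|F|/k$.

Each of the two martingales has at most $m_0$ increments, and each increment lies conditionally in an interval of length $1$. Hoeffding's lemma for each martingale and the Cauchy–Schwarz inequality give (7).

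**Step 3: conclusion.** By (7) and Lemma A.3(i), $\mathbb E\max_\iota\Phi(y_\iota)\le\mathbb E\bar r+C\varepsilon_n$. By (2) and (4), $\mathbb E\bar r\le\mathcal R^\star+C\sqrt{d\log n/n}$. Substituting into (6) proves the theorem. ∎

### A.6 Proofs of Theorem 3.5 and Corollary 4.1

*Theorem 3.5.* Since $\operatorname{mesh}_{G_u}(\nu_u)\le1/n$, Lemma A.2 gives, for every $u$ and $y$,
$$
\psi\big(u(y),\lfloor u_\#\rho^\flat\rfloor_{G_u}\big)\le\psi(u(y),\nu_u)+\frac1n+D(\nu_u,u_\#\rho^\flat).
$$
Average over $u$, take the supremum over $y$, and then average over $S$. Theorems 3.3 and 3.4 give $\mathbb E\,\mathcal R(\lfloor\rho^\flat\rfloor)\le\mathcal R^\star+C\varepsilon_n$. Given $S$, the map $u\mapsto G_u$ and the lottery $\rho^\flat$ are fixed independently of $S'$. Theorem 3.1 concludes the proof. ∎

*Corollary 4.1.* Changing one voter moves $\widehat{\mathcal R}_V(\rho)$ by at most $1/k$. The certificate follows from (4) and the bounded differences inequality.

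For the second claim, take $n$ of order $d\varepsilon^{-2}\log^3(d/\varepsilon)$, large enough that the expected excess risk in Theorem 3.5 is at most $\varepsilon/4$. The excess risk is non-negative, so by Markov's inequality it is at most $\varepsilon/2$ with probability at least $1/2$. Among $\lceil\log_2(2/\delta)\rceil$ independent runs, one achieves this with probability at least $1-\delta/2$. A validation sample of size $C\varepsilon^{-2}(d\log(d/\varepsilon)+\log(1/\delta))$ estimates all their risks within $\varepsilon/4$ with probability at least $1-\delta/2$. Return the lottery with the smallest estimate. ∎

### A.7 Proofs of Theorem 5.1 and Proposition 5.2

*Theorem 5.1.* We use Assouad's method. Let $\alpha:=\frac14\sqrt{d/n}$. For $\sigma\in\{\pm1\}^d$, let $P_\sigma$ give mass $(1+\alpha s\sigma_i)/(2d)$ to the utility $x\mapsto sx_i$, for each $i\in[d]$ and $s=\pm1$. Then
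$$
\mathbb E_u\psi(u(y),u(x))=\frac12+\frac\alpha d\sum_{i=1}^d\Big(\varphi\big(\sigma_i(y_i-x_i)\big)-\frac12\Big).
$$
For $x=\sigma$ all summands are non-positive, so $\mathcal R^\star\le1/2$. For $y=\sigma$ all summands are non-negative, and the $i$-th is at least $\varphi(1)-1/2$ whenever $\sigma_ix_i\le0$. Hence, for $x\sim\widehat\rho$,
$$
\mathbb E\,\mathcal R(\widehat\rho)-\mathcal R^\star\ge\Big(\varphi(1)-\frac12\Big)\frac\alpha d\sum_{i=1}^d\mathbb P(\sigma_ix_i\le0).
$$
If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is $\frac{n\alpha}d\log\frac{1+\alpha}{1-\alpha}\le4n\alpha^2/d=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each $\mathbb P(\sigma_ix_i\le0)$ is thus at least $1/4$ on average over $\sigma$, which gives the bound for some $\sigma$. ∎

*Proposition 5.2.* Assign distinct points $p_B$ of the unit circle to the subsets $B\subseteq[N]$. Let $u_i$ be the indicator of the convex hull of $\{0\}\cup\{p_B:i\in B\}$, and let $P$ be uniform on $u_1,\dots,u_N$. The origin is a favourite of every voter, so $\mathcal R^\star=1/2$.

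Each $p_B$ is an extreme point of the disc, so $u_i(p_B)=\mathbf 1[i\in B]$. If $B$ is the set of sampled indices, then $p_B$ is a favourite of every sampled voter and has empirical risk $1/2$. In the population, the origin wins against it at rate $1-|B|/(2N)\ge1-n/(2N)$. ∎

## B Limitations

The upper and lower bounds differ by a factor $\log^{3/2}n$, and we do not know whether any logarithm is necessary. The result is statistical: the learner reads each sampled voter's whole preference, enumerates subsamples and candidates, and is not efficient. We treat populations of arbitrary finite size and do not discuss the measurability conditions that non-atomic populations would need. Finally, Proposition 5.2 shows that some empirical maximal lottery fails. It does not exclude a learner simpler than ours.

## C Related works

**Sampling in social choice.** Bhattacharyya & Dey (2015) bound the number of voters needed to predict the winner among finitely many candidates, and Dudík et al. (2015) learn von Neumann winners over finite policy classes. The closest work on continuous alternatives is that of Caplin & Nalebuff (1988) and Tovey (2010), which concerns Euclidean preferences. Charikar et al. (2025) approximate maximal lotteries by lotteries of constant support, and Jha & Zick (2019) study PAC Condorcet winners. Both sample alternatives rather than voters.

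**Learning without uniform convergence.** Daniely & Shalev-Shwartz (2014) show that compression can succeed in multiclass learning where empirical risk minimisation is suboptimal. Feldman (2016) shows that empirical minimisers of bounded convex losses can fail in the plane. Proposition 5.2 adapts their examples. Both works minimise one loss with a given scale, so the calibration problem does not arise.

**Techniques.** Averaging over subsamples is bagging (Breiman, 1996), and inserting the test point into the training set is the device of full conformal prediction (Vovk et al., 2005). The comparison between included and excluded voters in Appendix A.4 is a supersample argument in the style of Steinke & Zakynthinou (2020). Step 3 of Appendix A.3 is an elementary instance of a principle developed by Keevash et al. (2024): events that stay rare after a few coordinates are fixed are sensitive to noise. To our knowledge, the recursive grids of Theorem 3.2 and the realisability statement of Theorem 3.3 are new.
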